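\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal sampling of functional constraints under\\ H\"olderian growth and an interior ball condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex problems whose functional constraints are accessible only through independent samples. We ask how many samples are needed to find a point that is, in expectation, $\epsilon$-optimal and within distance $\epsilon$ of the feasible set. We assume a bounded domain, Lipschitz functions, a mean-square H\"olderian growth condition of order $q>1$, and a feasible set that contains a ball. For small $\epsilon$, we determine the minimax number of samples over all dimensions up to a factor depending only on $q$. This includes the dependence on the growth constant, the radius of the ball and the strong convexity modulus. For convex objectives and fixed problem constants, the number is of order $\epsilon^{-6(q-1)}$ if $q<3/2$, of order $\epsilon^{-3}/\ln(1/\epsilon)$ if $q=3/2$, and of order $\epsilon^{-2q}$ if $q>3/2$. In particular, for $q<4/3$ the error after $N$ sampled constraints decays faster than $N^{-1/2}$. The upper bound is attained by a proximal method that draws logarithmically many mini-batches and optimizes over each of them. The lower bound uses instances of very large dimension. It holds for all methods, even those that see every sampled constraint in full.
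\end{abstract}

\section{Introduction}

We study the convex problem
\begin{equation}\label{prob}
F^*=\min_{x\in\Y\subseteq\R^n}F(x)\quad\text{subject to}\quad h(x,\xi)\le0\quad\forall\xi\in\Omega,
\end{equation}
where $\Y$ is a known convex set and $\Omega$ is so large, possibly infinite, that the constraints can only be sampled. Such problems arise in robust classification, robust control and semi-infinite programming. A standard approach alternates a subgradient step for $F$ with a feasibility step of Polyak type \cite{Pol} for one random constraint, or for a mini-batch of them \cite{Ned,NN,NS,CN}. The analysis relies on a growth condition that links the sampled violation to the distance from the feasible set $\X$:
\begin{equation}\label{growth}
\dist^{2q}(x,\X)\le c\,\E\big[(h(x,\xi))_+^2\big]\qquad\forall x\in\Y .
\end{equation}
For $q=1$ and convex $F$, this approach and the smoothing method of \cite{FANC} reach accuracy $\epsilon$ in about $\epsilon^{-2}$ iterations. That order is optimal for the number of subgradients of $F$ \cite{NY}. However, this does not tell us how many \emph{constraints} have to be drawn, which is the question we answer here.

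\medskip\noindent
Our starting point is the work of Singh, Necoara and Kungurtsev \cite{SNK}. They use separate batch sizes for the objective and the constraints, and they allow any $q\ge1$ in \eqref{growth}. In the convex case, their estimates require about $\epsilon^{-4q}$ iterations to bring the distance to $\X$ below $\epsilon$. For feasibility alone, Renegar and Zhou \cite{RZ} obtain the order $\epsilon^{-2(q-1)}$ under a related growth condition. The scenario approach instead solves a single sampled problem \cite{CG}. Its worst-case violation and its optimal value are bounded in \cite{KT,MSL}, the latter under a Slater condition, with sample sizes proportional to the dimension $n$. The bounds of \cite{Lau} are dimension-free, but they concern the probability of violation for structured constraints satisfied with a margin. None of these works determines the number of samples needed for \eqref{prob} under \eqref{growth} when the dimension is unrestricted.

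\medskip\noindent
\textbf{Contributions.} Let $\Y$ lie in the unit ball and let all functions be $1$-Lipschitz. Let $F$ have strong convexity modulus $\mu\ge0$, and let $\X$ contain a ball of radius $\rho$. For $q>1$, small $\epsilon$ and the parameter ranges of Section~2, we prove that the minimax number of sampled constraints is
\begin{equation}\label{main}
\mathcal N(\epsilon)\asymp\frac{c}{\nu\epsilon^{2q-1}+\ell\,(\rho^3\nu\epsilon^2)^{2q-2}},\qquad
\nu=\max(\mu,\epsilon),\qquad
\ell=\begin{cases}\ln(1/\epsilon)&\text{if }q=3/2,\\1&\text{otherwise.}\end{cases}
\end{equation}
The implied constants depend only on $q$. For fixed $c$, $\rho$ and $\mu$, this gives the following orders.
\begin{center}
\begin{tabular}{l|ccc}
 & $1<q<3/2$ & $q=3/2$ & $q>3/2$\\\hline
convex ($\mu=0$) & $\epsilon^{-6(q-1)}$ & $\epsilon^{-3}/\ln(1/\epsilon)$ & $\epsilon^{-2q}$\\
strongly convex ($\mu>0$) & $\epsilon^{-4(q-1)}$ & $\epsilon^{-2}/\ln(1/\epsilon)$ & $\epsilon^{-(2q-1)}$
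\end{tabular}
\end{center}

\noindent
\textit{Upper bound}: we show that a mini-batch which is stored and imposed exactly gives an accurate relaxation in every dimension. To do so, we move the Lagrange multipliers to points where a small inscribed ball touches the boundary of $\X$. At such a point, any sampled constraint that cuts nearby has almost the correct normal. A proximal scheme then turns accurate values into an accurate point (Theorem~\ref{th:upper}). For $q=1$ the same argument needs only $\mathcal O(c\ln(1/(\rho\epsilon)))$ samples.

\medskip\noindent
\textit{Lower bound}: we construct problems in which each informative constraint reveals a noisy copy of a hidden direction. The noise has to be one-sided, because every sampled constraint must hold on all of $\X$. The resulting bound (Theorem~\ref{th:lower}) places no restriction on memory or computation.

\medskip\noindent
The results count samples and not arithmetic operations. Our method projects onto the set defined by a stored batch, so one of its steps costs more than a step of the method in \cite{SNK}.

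\medskip\noindent
\textbf{Content.} Section 2 gives the assumptions and the sampling model. Section 3 studies the relaxation defined by one mini-batch. Section 4 presents the algorithm and its analysis, and Section 5 proves the lower bound.

\section{Notations and assumptions}

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,r)$ for a closed ball and $(a)_+=\max(a,0)$. For a closed convex set $C$, we denote the projection by $\Pi_C$ and the support function by $\sigma_C$. The symbol $C_q$ stands for positive constants that depend only on $q$ and may change from line to line. The index $\xi$ has distribution $\PP$ on $\Omega$. The functions $h(x,\cdot)$, and all selections made below, are taken to be measurable. We set
\[
\X_\xi=\{x\in\Y:\ h(x,\xi)\le0\},\qquad \X=\bigcap_{\xi\in\Omega}\X_\xi .
\]
A problem with bounded domain and Lipschitz data can be rescaled to satisfy our first assumption.

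\begin{assumption}\label{as1}
The set $\Y\subseteq\mathcal B(0,1)$ is closed and convex. The functions $F$ and $h(\cdot,\xi)$ are convex and $1$-Lipschitz on $\Y$. Moreover, $F-\frac\mu2\|\cdot\|^2$ is convex on $\Y$ for some $\mu\in[0,1/2]$.
\end{assumption}

\begin{assumption}\label{as2}
The growth condition \eqref{growth} holds for some $q\ge1$ and $c\ge4$.
\end{assumption}

\begin{assumption}\label{as3}
There are $x^\circ$ and $\rho\in(0,1/5]$ such that $\mathcal B(x^\circ,\rho)\subseteq\X$.
\end{assumption}

\noindent
The numerical ranges exclude no problem, since one may always increase $c$ and decrease $\mu$ and $\rho$.

\medskip\noindent
\textbf{Example 1} [Finitely many constraints]: Suppose that $\dist^{2q}(x,\X)\le\bar c\,(\max_{j\le m}h_j(x))_+^2$ on $\Y$. Let $h(x,\xi)$ be the maximum over a uniformly random set of $\tau_2$ constraints. Then \eqref{growth} holds with $c=\bar cm/\tau_2$, as in \cite{SNK}.

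\medskip\noindent
\textbf{Example 2} [Semi-infinite programs]: Let $\bar h=\sup_\xi h(\cdot,\xi)$, and suppose that $\bar h(x^\circ)\le-\rho$ and $\mathcal B(x^\circ,\rho)\subseteq\Y$. Then Assumption~\ref{as3} holds and $\dist(x,\X)\le2(\bar h(x))_+/\rho$. Suppose also a tail bound of the type used in \cite{KT,MSL}: $\PP[h(x,\xi)\ge\bar h(x)-r]\ge\kappa r^\alpha$ for $x\in\Y$ and $r\in(0,1]$. Taking $r=\bar h(x)/2$ gives \eqref{growth} with $q=1+\alpha/2$ and $c=(4/\rho)^{2q}/\kappa$. Here $q$ measures how rare the nearly most violated constraints are.

\medskip\noindent
We measure the quality of $x\in\Y$ by
\[
\err(x)=F(x)-F^*+2\dist(x,\X).
\]
Since $F(x)-F^*\ge-\dist(x,\X)$, this quantity bounds both $|F(x)-F^*|$ and $\dist(x,\X)$.

A \emph{method with $N$ samples} knows $\Y$, $F$, $\PP$ and the constants $q,c,\mu,\rho$, but not $x^\circ$. It receives independent indices $\xi_1,\dots,\xi_N\sim\PP$ together with the entire functions $h(\cdot,\xi_l)$. It returns a possibly randomized point $x\in\Y$. We denote by $\mathcal N(\epsilon)$ the least $N$ for which some method guarantees $\E[\err(x)]\le\epsilon$ on all problems, in all dimensions, that satisfy Assumptions~\ref{as1}--\ref{as3} with the given constants.

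For $q>1$ and $\lambda,s>0$ with $\lambda s\le1$, define
\begin{equation}\label{psi}
\Psi(\lambda,s)=\lambda s^{2q-1}+(\rho^3\lambda s^2)^{2q-2}\cdot
\begin{cases}\ln\frac{36}{\lambda s}&\text{if }q=3/2,\\1&\text{otherwise.}\end{cases}
\end{equation}
With $\nu=\max(\mu,\epsilon)$, relation \eqref{main} is equivalent to $\mathcal N(\epsilon)\asymp c/\Psi(\nu,\epsilon)$.

\section{Mini-batch relaxation}

Assumptions~\ref{as1}--\ref{as3} hold throughout this section. Fix $\lambda>0$, $z\in\R^n$ and a function $\Phi$ that is convex and $2$-Lipschitz on $\Y$. We extend $\Phi$ to a convex $2$-Lipschitz function on $\R^n$ and put
\[
G(x)=\Phi(x)+\frac\lambda2\|x-z\|^2,\qquad L=2+\lambda\dist(z,\X).
\]
A mini-batch of $\tau$ independent samples defines the set $\K=\X_{\xi_1}\cap\dots\cap\X_{\xi_\tau}\supseteq\X$. Let $\hat x$ and $x^\sharp$ minimize $G$ over $\X$ and over $\K$, respectively. Our aim is to bound the gap $\Delta=G(\hat x)-G(x^\sharp)$. By strong convexity and $\hat x\in\K$,
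\begin{equation}\label{gapdist}
\frac\lambda2\|x^\sharp-\hat x\|^2\le\Delta .
\end{equation}

\subsection{Properties of the relaxed problem}

Let $x$ minimize $G$ over a closed convex set $C$, and let $g\in\partial G(x)$ be such that $-g$ is normal to $C$ at $x$. Write $g=g_\Phi+\lambda(x-z)$ with $g_\Phi\in\partial\Phi(x)$. Since $x=\Pi_C(x-g/\lambda)$, we have
\begin{equation}\label{cert}
x=\Pi_C(z-g_\Phi/\lambda),\qquad \|g\|=\lambda\dist(z-g_\Phi/\lambda,C)\le2+\lambda\dist(z,C).
\end{equation}
For $C=\X$ this gives $\|g\|\le L$ and $\lambda\|\hat x-z\|\le L+2$. We also have $\ip g{\Pi_\X(x)-\hat x}\ge0$ for every $x$. The strong convexity inequality at $\hat x$ therefore yields
\begin{equation}\label{pen}
G(\hat x)-G(x)\le\min\Big(L\dist(x,\X),\frac{L^2}{2\lambda}\Big)\qquad\forall x\in\R^n .
\end{equation}
Our first bound is an elementary outer approximation argument that does not use the interior ball.

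\begin{lemma}\label{lem:basic}
We have $\E[\Delta]\le\big(2cL^{2q}/(\lambda\tau)\big)^{1/(2q-1)}$.
\end{lemma}

\begin{proof}
Let $y_k$ minimize $G$ over $\Y\cap\X_{\xi_1}\cap\dots\cap\X_{\xi_k}$, and put $D_k=\E[G(\hat x)-G(y_k)]\ge0$. Strong convexity and $h(y_{k+1},\xi_{k+1})\le0$ give
\[
G(y_{k+1})-G(y_k)\ge\frac\lambda2\|y_{k+1}-y_k\|^2\ge\frac\lambda2(h(y_k,\xi_{k+1}))_+^2 .
\]
From \eqref{growth}, \eqref{pen} and Jensen's inequality we get $D_k-D_{k+1}\ge\lambda D_k^{2q}/(2cL^{2q})$. We may assume $D_\tau>0$. Convexity of $D\mapsto D^{1-2q}$ then gives $D_{k+1}^{1-2q}\ge D_k^{1-2q}+\lambda/(2cL^{2q})$, and we sum over $k<\tau$.
\end{proof}

For $0<t<\rho$, consider the inner parallel body $\X^t=\{x:\mathcal B(x,t)\subseteq\X\}$. It is a classical tool for producing smooth boundary points of a convex body, see \cite{McM}. We use it to place the multipliers at such points.

\begin{lemma}\label{lem:touch}
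Let $H:\R^n\to\R$ be strongly convex, and let $y$ minimize $H$ over $\X^t$. There are finitely many unit vectors $u_i$ and weights $w_i\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] $-\sum_iw_iu_i\in\partial H(y)$. Moreover, $\ip{u_i}{x-y}\le0$ on $\X^t$ and $\ip{u_i}{x-y}\le t$ on $\X$.
\item[(ii)] Let $R_i=\max\{r\ge0:\ y+(t+r)u_i\in\K\}$. There are unit vectors $n_i$ such that
\[
\|n_i-u_i\|^2\le2R_i/t\qquad\text{and}\qquad\ip{n_i}{x-y}\le t+R_i\quad\forall x\in\K .
\]
\item[(iii)] $R_i\le2$, and $\PP[R_i\ge r]\le(1-r^{2q-2}/c)_+^\tau$ for all $r>0$.
\end{enumerate}
Here $H$, $y$, $u_i$ and $w_i$ do not depend on the batch that defines $\K$.
\end{lemma}

\begin{proof}
(i) We have $\X^t=\{x:\varphi(x)\le-t\}$, where $\varphi(x)=\max_{\|u\|=1}(\ip ux-\sigma_\X(u))$. Since $\varphi(x^\circ)\le-\rho<-t$, the Karush--Kuhn--Tucker conditions hold at $y$. The set $\partial\varphi(y)$ is the convex hull of the maximizing vectors $u$. Hence $-\sum_iw_iu_i\in\partial H(y)$ for a finite, possibly empty, family satisfying $\sigma_\X(u_i)=\ip{u_i}y+t$. Both inequalities follow from this identity.

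(ii) Since $y+tu_i\in\X\subseteq\K$, the number $R_i$ is well defined, and $y+(t+R_i)u_i$ is a boundary point of $\K$. Let $n_i$ be a unit outer normal there. Then $\ip{n_i}{x-y}\le(t+R_i)\ip{n_i}{u_i}\le t+R_i$ on $\K$. Taking $x=y+tn_i\in\X$ gives $\ip{n_i}{u_i}\ge t/(t+R_i)$. Thus $\|n_i-u_i\|^2\le2R_i/(t+R_i)$.

(iii) The first claim holds because $\Y$ has diameter at most $2$. By (i), the point $p=y+(t+r)u_i$ is at distance exactly $r$ from $\X$. The event $R_i\ge r$ is the event $p\in\K$, which is impossible if $p\notin\Y$. If $p\in\Y$, then $(h(p,\xi))_+\le r$ for all $\xi$, so \eqref{growth} gives $\PP[h(p,\xi)>0]\ge r^{2q-2}/c$. The bound follows by independence.
\end{proof}

\begin{lemma}\label{lem:oneshot}
Let $0<s\le\min(1,1/\lambda)$ and $\bar R=\int_0^2\exp(-\tau r^{2q-2}/c)\,dr$. Then
\[
\E[\Delta]\le L^2\Big(2s+\frac{75\bar R}{\lambda\rho^3s}\Big).
\]
\end{lemma}

\begin{proof}
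Apply Lemma~\ref{lem:touch} with $H=G$ and $t=\rho s/2$. Put $g=-\sum_iw_iu_i$ and $\Lambda=\sum_iw_i$. For $x\in\X$ we have $(1-t/\rho)x+(t/\rho)x^\circ\in\X^t$, so $\dist(z,\X^t)\le\dist(z,\X)+s$. By \eqref{cert}, $\|g\|\le L+\lambda s\le3L/2$. Since $x^\circ+\rho u_i\in\X$, we have $\ip{u_i}{y-x^\circ}\ge\rho-t\ge\rho/2$. Therefore
\[
\Lambda\le\frac2\rho\ip g{x^\circ-y}\le\frac{6L}\rho .
\]
For every $x\in\K$, Lemma~\ref{lem:touch} gives
\begin{align*}
G(x)&\ge G(y)-\sum_iw_i\ip{n_i}{x-y}+\sum_iw_i\ip{n_i-u_i}{x-y}+\frac\lambda2\|x-y\|^2\\
&\ge G(y)-\sum_iw_i(t+R_i)-\frac1{2\lambda}\Big(\sum_iw_i\|n_i-u_i\|\Big)^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the last square is at most $2\Lambda\sum_iw_iR_i/t$. Furthermore, $G(y)\ge G(\hat x)$ and $\E[R_i]\le\bar R$. Hence
\[
\E[\Delta]\le\Lambda t+\Lambda\bar R+\frac{\Lambda^2\bar R}{\lambda t}\le3Ls+\frac{6L\bar R}\rho+\frac{72L^2\bar R}{\lambda\rho^3s}.
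\]
It remains to use $L\ge2$, $\rho\le1$ and $\lambda s\le1$.
\end{proof}

This lemma explains the exponent $6(q-1)$. For a convex objective we will take $\lambda$ and $s$ of order $\epsilon$. We then need $\bar R\lesssim(\rho\epsilon)^3$, and $\bar R$ is of order $(c/\tau)^{1/(2q-2)}$.

The proof uses only the closest cut at each contact point. When $q=3/2$, cuts at all distances contribute equally, and using all of them saves a logarithm.

\begin{lemma}\label{lem:critical}
Let $q=3/2$ and $0<s\le\min(1,1/\lambda)$. If $\tau\ge1152\,c/\big(\lambda\rho^3s^2\ln\frac{36}{\lambda s}\big)$, then $\E[\Delta]\le23L^2s$.
\end{lemma}

\begin{proof}
Put $\beta=\min(1,L/\lambda)$, so that $\Delta\le2L\beta$ by \eqref{pen}. The point $x'=(1-\beta)\hat x+\beta x^\circ$ satisfies $\mathcal B(x',\beta\rho)\subseteq\X$ and $\|x'-\hat x\|\le2\beta$. Consequently,
\begin{equation}\label{xprime}
G(x')-G(\hat x)\le4\beta+2\beta(L+2)+2\lambda\beta^2\le8L\beta .
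\end{equation}
Fix $\omega\in[s,\beta]$ and let $t=\rho\omega/6$. Starting from $H=G$, we read the samples one at a time and add to $H$ affine functions that are nonpositive on $\K$. Write $V(H)=\min_{\X^t}H$.

\emph{One step.} Take $y,u_i,w_i$ from Lemma~\ref{lem:touch} for the current $H$, and let $\Lambda=\sum_iw_i$. If $\Lambda^2\le L\lambda\omega$, stop. Otherwise read the next sample $\xi$, and take $R_i,n_i$ from the same lemma for the single set $\X_\xi$. Put $r=\lambda t^2/\Lambda$, so that $t/r\ge6\sqrt{L/(\lambda\omega)}\ge6$. Define
\[
\phi_i=\frac r{\max(r,R_i)}\mathbf 1_{\{R_i\le t\}},\qquad
H^+(x)=H(x)+\sum_i\phi_iw_i\big(\ip{n_i}{x-y}-t-R_i\big).
\]
We call $m=\sum_i\phi_iw_i$ the mass of the step. On $\X^t$ we have $(1-\phi_i)w_i\ip{u_i}{x-y}\le0$. Arguing as in Lemma~\ref{lem:oneshot} and using $\phi_iR_i\le r$, we obtain
\begin{equation}\label{step}
V(H^+)\ge V(H)-2tm-\frac1{2\lambda}\Big(\sum_i\phi_iw_i\|n_i-u_i\|\Big)^2\ge V(H)-2tm-\frac{\Lambda rm}{\lambda t}=V(H)-3tm .
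\end{equation}
Next, $\phi_i\ge\int_r^trb^{-2}\mathbf 1_{\{R_i\le b\}}db$, and $\PP[R_i\le b]\ge b/c$ by Lemma~\ref{lem:touch}(iii). Conditionally on the past, it follows that
\begin{equation}\label{mass}
\E[m]\ge\frac{\Lambda r}c\ln\frac tr\ge\frac{\lambda\rho^2\omega^2}{72c}\ln\frac{36L}{\lambda\omega}.
\end{equation}

\emph{Total mass.} Let $\bar m$ be the mass accumulated up to any time. Each function $\ip{n_i}{\cdot-y}-t-R_i$ is nonpositive on $\X$, so it is at most $-\beta\rho$ at $x'\in\X^t$. By \eqref{xprime} and \eqref{step},
\[
G(\hat x)-3t\bar m\le V(H)\le H(x')\le G(\hat x)+8L\beta-\beta\rho\bar m .
\]
Since $3t\le\beta\rho/2$, we always have $\bar m\le16L/\rho$.

\emph{Conclusion.} If the procedure stops after at most $\tau$ samples, then for all $x\in\K$
\[
G(x)\ge H(x)\ge V(H)-\frac{\Lambda^2}{2\lambda}\ge G(\hat x)-8L\omega-\frac{L\omega}2,
\]
so $\Delta\le9L\omega$. Thus each of the $\tau$ steps is executed with probability at least $\PP[\Delta>9L\omega]$. Summing \eqref{mass} over the steps and using $\bar m\le16L/\rho$, we get
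\[
\PP[\Delta>9L\omega]\le\frac{1152\,Lc}{\tau\lambda\rho^3\omega^2\ln\frac{36L}{\lambda\omega}}
\le L\,\frac{s^2\ln\frac{36L}{\lambda s}}{\omega^2\ln\frac{36L}{\lambda\omega}}\le L\Big(\frac s\omega\Big)^{3/2}.
\]
The last inequality holds because $\sqrt b\ln(36/b)$ increases on $(0,1]$. The probability vanishes for $\omega>\beta$. Integrating over $\omega$ gives $\E[\Delta]\le9Ls+18L^2s\le23L^2s$.
\end{proof}

\subsection{Choice of the batch size}

\begin{theorem}\label{th:batch}
Let Assumptions~\ref{as1}--\ref{as3} hold with $q>1$. There is a constant $\bar C_q$, depending only on $q$, such that for all $0<s\le\min(1,1/\lambda)$
\[
\tau\ge\frac{\bar C_q\,c}{\Psi(\lambda,s)}\quad\Longrightarrow\quad\E[\Delta]\le25L^2s .
\]
\end{theorem}

\begin{proof}
One of the two terms in \eqref{psi} is at least $\Psi(\lambda,s)/2$. If it is the first, apply Lemma~\ref{lem:basic} and note that $2q/(2q-1)\le2$. If it is the second and $q=3/2$, apply Lemma~\ref{lem:critical}. In the remaining case, for $\bar C_q$ large enough,
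\[
\bar R\le\Gamma\Big(1+\frac1{2q-2}\Big)\Big(\frac c\tau\Big)^{1/(2q-2)}\le\frac{\lambda\rho^3s^2}4,
\]
and Lemma~\ref{lem:oneshot} applies.
\end{proof}

\section{Mini-batch proximal algorithm}

When $\lambda$ is small, a small gap does not make $x^\sharp$ nearly feasible, see \eqref{gapdist}. We therefore recenter the proximal term and double $\lambda$ repeatedly. This device is borrowed from recursive regularization \cite{AZ} and iterative localization \cite{FKT}. For $\epsilon\in(0,1/2]$ and $\nu=\max(\mu,\epsilon)$, set
\[
J=\Big\lceil\log_2\frac1{\nu\epsilon}\Big\rceil,\qquad\lambda_j=2^j\nu,\qquad s_j=\frac{10^{-5}\epsilon}{(j+1)^2},\qquad\tau_j=\Big\lceil\frac{\bar C_q\,c}{\Psi(\lambda_j,s_j)}\Big\rceil .
\]

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1.} Put $x_{-1}=0$, $\Phi_0=F-\frac\mu2\|\cdot\|^2$ and $\Phi_j=F$ for $j\ge1$. For $j=0,\dots,J$:
\begin{enumerate}
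\item Draw $\tau_j$ new samples, and let $\K_j$ be the intersection of their sets $\X_\xi$.
\item Let $x_j^\sharp$ denote the minimizer of $G_j=\Phi_j+\frac{\lambda_j}2\|\cdot-x_{j-1}\|^2$ over $\K_j$. Compute a point $x_j\in\Y$ with $\E\|x_j-x_j^\sharp\|^2\le s_j/\lambda_j$, for example $x_j=x_j^\sharp$.
\end{enumerate}
Return $x_J$.}}
\end{center}

\subsection{Convergence analysis}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as1}--\ref{as3} hold with $q>1$, and let $\epsilon\in(0,1/2]$. Then Algorithm~1 satisfies $\E[\err(x_J)]\le\epsilon$ and draws at most $C_q\,c/\Psi(\nu,\epsilon)$ samples.
\end{theorem}

\begin{proof}
We have $1/\epsilon\le\lambda_J<2/\epsilon$, so $\lambda_js_j\le2\cdot10^{-5}$. Hence Theorem~\ref{th:batch} applies at every stage, conditionally on the past. Let $\hat x_j$ minimize $G_j$ over $\X$, and put
\[
L_j=2+\lambda_j\dist(x_{j-1},\X),\qquad e_j=\E\|x_j-\hat x_j\|^2 .
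\]
We show by induction that
\begin{equation}\label{ind}
\E[L_j^2]\le9\qquad\text{and}\qquad e_j\le902\,s_j/\lambda_j .
\end{equation}
Initially $L_0\le2+\nu\le3$. If $\E[L_j^2]\le9$, then \eqref{gapdist} and Theorem~\ref{th:batch} give
\[
e_j\le2\E\|x_j^\sharp-\hat x_j\|^2+\frac{2s_j}{\lambda_j}\le(4\cdot25\cdot9+2)\frac{s_j}{\lambda_j}.
\]
Since $\hat x_j\in\X$, we then have $(\E[L_{j+1}^2])^{1/2}\le2+2\lambda_j\sqrt{e_j}\le2+2\sqrt{902\lambda_js_j}\le3$. This proves \eqref{ind}.

Because $G_0=F+\frac{\nu-\mu}2\|\cdot\|^2$, we have $F(\hat x_0)\le F^*+\epsilon/2$. The inequality $G_{j+1}(\hat x_{j+1})\le G_{j+1}(\hat x_j)$ gives $F(\hat x_{j+1})\le F(\hat x_j)+\lambda_j\|\hat x_j-x_j\|^2$. Also, $\err(x_J)\le F(\hat x_J)-F^*+3\|x_J-\hat x_J\|$. Therefore
\[
\E[\err(x_J)]\le\frac\epsilon2+902\sum_{j<J}s_j+3\sqrt{902\,s_J\epsilon}\le(0.5+0.02+0.29)\epsilon\le\epsilon .
\]

It remains to count the samples. We have
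\[
\ln\frac{36}{\lambda_js_j}\ge\max\Big(1,\ln\frac{36}{\nu\epsilon}-j\Big)\ge\frac1{j+1}\ln\frac{36}{\nu\epsilon}.
\]
Comparing the two terms of \eqref{psi} separately, we get
\[
\Psi(\lambda_j,s_j)\ge\frac{2^{j\min(1,2q-2)}}{C_q(j+1)^{8q}}\Psi(\nu,\epsilon).
\]
Thus $\sum_j\tau_j\le J+1+C_qc/\Psi(\nu,\epsilon)$. The term $J+1=\mathcal O(\ln(1/\epsilon))$ is absorbed, because $\Psi(\nu,\epsilon)\le C_q\epsilon^{\min(1,4q-4)}$.
\end{proof}

For $q=1$ a single stage is enough. Indeed, $\bar R=2e^{-\tau/c}$ in this case. Take $s=\nu\epsilon^2/2000$ and $\tau=\mathcal O(c\ln(1/(\rho\epsilon)))$ such that $75\bar R\le\nu\rho^3s^2$. Lemma~\ref{lem:oneshot} applied to $G_0$ gives $\E[\Delta]\le27s$. Hence $\E[\err(x_0^\sharp)]\le\epsilon/2+3\sqrt{54s/\nu}\le\epsilon$.

\subsection{Stochastic subgradients of the objective}

The saving in constraints does not require more subgradients of the objective. Suppose that $F$ is accessed only through unbiased stochastic subgradients with second moment at most $B^2$. Let $g_k$ be the resulting stochastic subgradient of $\Phi_j$ at $y_k$. Starting from any $y_0\in\Y$, step 2 can be carried out by
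\[
y_{k+1}=\Pi_{\K_j}\Big(\frac{ky_k+x_{j-1}-g_k/\lambda_j}{k+1}\Big).
\]
By \eqref{cert}, $x_j^\sharp$ is a fixed point of this update when $g_k$ is replaced by a suitable $g^\sharp\in\partial\Phi_j(x_j^\sharp)$ with $\|g^\sharp\|\le2$. Nonexpansiveness of the projection and monotonicity of subgradients give
\[
(k+1)^2\E\|y_{k+1}-x_j^\sharp\|^2\le k^2\E\|y_k-x_j^\sharp\|^2+(B+3)^2/\lambda_j^2 .
\]
So $\lceil(B+3)^2/(\lambda_js_j)\rceil$ steps suffice at stage $j$. In total, Algorithm~1 uses $\mathcal O((B+1)^2/(\nu\epsilon))$ stochastic subgradients, and as many projections onto stored batches. This is the usual order when $\X$ is known: $\epsilon^{-2}$ for convex $F$ and $(\mu\epsilon)^{-1}$ for strongly convex $F$.

\section{Lower bound}

Fix $q>1$, $c\ge4$, $\mu\in[0,1/2]$ and $\rho\in(0,1/5]$. Let $\epsilon\le\epsilon_q$, where $\epsilon_q\le2^{-11}$ is a small constant depending only on $q$. In this section we put
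\[
\eta=32\epsilon,\quad\lambda=\max(\mu,\eta),\quad\delta=\sqrt{2\lambda\eta},\quad b=\frac\eta\delta,\quad A=\frac1{5\rho},\quad t=\frac\eta{A^3},\quad K=\Big\lfloor\log_2\frac1{\delta^2}\Big\rfloor .
\]
Then $\delta^2\le\eta\le1/64$, $\lambda\le1/2$, $b^2=\eta/(2\lambda)\le1/2$ and $A\ge1$.

The constraints come in levels $k=0,\dots,K$. Higher levels are noisier and are sampled more often. Define
\[
r_k=24\,t\delta^22^k\quad(0\le k\le K),\qquad r_{K+1}=24\eta,\qquad p_k=\frac{128}c\,r_{k+1}^{2q-2},\qquad M=\Big\lceil\frac{128}{r_0^2}\Big\rceil .
\]
Since $r_K\le r_{K+1}$, we have $\sum_kp_k\le C_q\eta^{2q-2}$. We choose $\epsilon_q$ so that this sum is at most $1$. Let $I=\{0,\dots,K\}\times\{1,\dots,M\}$ and $\Omega=I\cup\{*\}$. Each of the $M$ indices of level $k$ has probability $p_k/M$, and $*$ has the remaining probability.

\subsection{A hidden direction with one-sided noise}

Put $\pi_i=2^{-k}$ if $i\in I$ has level $k$. Let $U$ be a random subset of $I$ that contains each $i$ independently with probability $\pi_i$, and let $P$ be its law. The unknown parameter is a family of bits $\theta=(\theta_S)_{S\subseteq I}$. Write $\theta^U=(\theta_S)_{S\cap U=\emptyset}$. Take a space $\R^d$ with an orthonormal basis $e(U,\vartheta)$, indexed by the sets $U\subseteq I$ and the possible values $\vartheta$ of $\theta^U$. Define
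\[
a(\theta)=\sum_U\sqrt{P(U)}\,e(U,\theta^U),\qquad a_i(\theta)=\frac1{\pi_i}\sum_{U\ni i}\sqrt{P(U)}\,e(U,\theta^U).
\]
Thus $a_i(\theta)$ depends only on the bits $\theta_S$ with $i\notin S$. This pattern of information resembles the number-on-the-forehead model of communication \cite{CFL}.

\begin{lemma}\label{lem:hidden}
For all $\theta$ and $\theta'$ the following hold.
\begin{enumerate}
\item[(i)] $\|a(\theta)\|=1$. The vectors $a_i(\theta)-a(\theta)$, $i\in I$, are pairwise orthogonal, with squared norms $1/\pi_i-1$.
\item[(ii)] $\ip{a_i(\theta)}{a(\theta')}\ge\ip{a(\theta)}{a(\theta')}\ge0$ for all $i\in I$.
\item[(iii)] If $\theta$ and $\theta'$ differ exactly in the bit $\theta_S$, then $a_i(\theta)=a_i(\theta')$ for all $i\in S$, and $\ip{a(\theta)}{a(\theta')}\le\sum_{i\in S}\pi_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\|a(\theta)\|^2=\sum_UP(U)=1$. The Gram matrix of the differences is the covariance matrix of the independent variables $\mathbf 1_{\{i\in U\}}/\pi_i$.

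(ii) The family $\mathcal U=\{U:\theta^U=\theta'^U\}$ is closed under taking supersets. Hence
\[
\ip{a_i(\theta)}{a(\theta')}=P[U\in\mathcal U\mid i\in U]=P[U\cup\{i\}\in\mathcal U]\ge P[U\in\mathcal U]=\ip{a(\theta)}{a(\theta')}.
\]

(iii) Here $\mathcal U=\{U:U\cap S\ne\emptyset\}$. It contains every $U\ni i$ when $i\in S$, and its probability is at most $\sum_{i\in S}\pi_i$.
\end{proof}

\subsection{The hard problems}

Let $W$ be the convex hull of $0$ and of the points $b\,a(\theta')$, with $\theta'$ ranging over all parameters. This set does not depend on the true $\theta$. Fix $\theta$ and abbreviate $a=a(\theta)$ and $a_i=a_i(\theta)$. For $y\in\R^d$ define the convex functions
\[
f(y)=\max_{\|v\|\le2A}\big\{\ip vy-\sigma_W(v+\delta a)-t\|v\|^3\big\},\qquad g(y)=2A\dist(y,W)-\eta .
\]
Define $f_i$ like $f$, with $a_i$ in place of $a$. Write points of $\R^{d+1}$ as $x=(y,z)$, and consider the epigraphs
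\[
Z=\operatorname{epi}g,\qquad C=Z\cap\operatorname{epi}f,\qquad C_i=Z\cap\operatorname{epi}f_i .
\]
The problem associated with $\theta$ is
\begin{equation}\label{hard}
\Y=\mathcal B(0,1),\qquad F(x)=\frac z2+\frac\lambda2\|x\|^2,\qquad h(x,i)=\dist(x,C_i),\qquad h(x,*)=\dist(x,Z).
\end{equation}
Only the functions $h(\cdot,i)$ depend on $\theta$, and they do so only through $a_i$.

By Lemma~\ref{lem:hidden}(ii), $\sigma_W(v+\delta a_i)\ge\sigma_W(v+\delta a)\ge\sigma_W(v)$. Since $\max_{\|v\|\le2A}\{\ip vy-\sigma_W(v)\}=2A\dist(y,W)$, we obtain
\begin{equation}\label{order}
f_i\le f\le g+\eta,\qquad C\subseteq C_i\subseteq Z .
\end{equation}
Indices of level $0$ have $a_i=a$. The feasible set of \eqref{hard} is therefore $\X=\Y\cap C$.

\begin{lemma}\label{lem:valid}
For every $\theta$, problem \eqref{hard} satisfies Assumptions~\ref{as1}--\ref{as3} with the constants $q,c,\mu,\rho$.
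\end{lemma}

\begin{proof}
Assumption~\ref{as1} holds because $\mu\le\lambda\le1/2$. By \eqref{order} and $0\in W$, the set $C$ contains the cone $\{z\ge2A\|y\|\}$. Since $\rho\sqrt{1+4A^2}\le1/\sqrt5<1/2$, the ball of radius $\rho$ around $(0,1/2)$ lies in $\X$. This is Assumption~\ref{as3}.

To prove \eqref{growth}, let $x=(y,z)\in\Y\setminus\X$, $\bar x=(\bar y,\bar z)=\Pi_C(x)$ and $r=\|x-\bar x\|$. Since $0\in C$, we have $\bar x\in\Y$ and $r=\dist(x,\X)\le1$. If $\dist(x,Z)\ge r/2$, then $h(x,\xi)\ge r/2$ for all $\xi$, and \eqref{growth} follows from $c\ge4$. So assume that $\dist(x,Z)<r/2$. By \eqref{order}, $Z+(0,\eta)\subseteq C$, and hence $r<2\eta$.

\emph{Step 1: a supporting hyperplane of $f$ cuts off $x$ deeply.} Let $v$ be the unique maximizer in the definition of $f(\bar y)$, so that $v=\nabla f(\bar y)$. Put $\gamma=\sqrt{1+\|v\|^2}$ and $u=(v,-1)/\gamma$. The normal cone of $C$ at $\bar x$ is the sum of the normal cones of the two epigraphs. Hence
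\[
x-\bar x=\alpha u+\alpha'u',\qquad\alpha,\alpha'\ge0,
\]
where $u'$ is the unit vector along $(v',-1)$ for some $v'\in\partial g(\bar y)$. Here $\alpha>0$ only if $\bar z=f(\bar y)$, and $\alpha'>0$ only if $\bar z=g(\bar y)$.

We must have $\alpha>0$, since otherwise $\dist(x,Z)=r$. Thus $f(\bar y)\ge g(\bar y)$. On the other hand, $f(\bar y)\le g(\bar y)+\eta-t\|v\|^3$ by the argument for \eqref{order}. It follows that $\|v\|\le A$. In particular $v$ is an interior maximizer, and its optimality condition gives $\bar y-3t\|v\|v\in W$. Since $g$ is minimal on $W$, the subgradient inequality for $g$ gives $\ip{v'}v\ge0$. Hence $\ip u{u'}\ge0$ and $\alpha+\alpha'\le\sqrt2\,r$.

Now $r^2=\alpha\ip u{x-\bar x}+\alpha'\ip{u'}{x-\bar x}$. If $\alpha'>0$, then $\ip{u'}{x-\bar x}\le\dist(x,Z)<r/2$. In either case we must have $\ip u{x-\bar x}\ge r/\sqrt2$. Since $\bar z=f(\bar y)$, this reads
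\begin{equation}\label{deep}
\ip vy-\sigma_W(v+\delta a)-t\|v\|^3-z\ge\gamma r/\sqrt2 .
\end{equation}

\emph{Step 2: many noisy constraints also cut off $x$.} Let $k$ be the largest integer in $\{1,\dots,K\}$ with $r_k\le r$, and let $k=0$ if there is none. Then $r\le r_{k+1}$. We claim that $h(x,i)\ge r/8$ for at least half of the indices $i$ of level $k$. For $k=0$ we have $h(x,i)=r$, so let $k\ge1$.

For $i$ of level $k$, put $d_i=\delta(a_i-a)$ and $v_i=v-d_i$. The vectors $d_i$ are orthogonal and $\|d_i\|^2\le\delta^22^k\le1$. Thus $\|v_i\|\le2A$ and $v_i+\delta a_i=v+\delta a$. By the definition of $f_i$, the affine function
\[
l_i(y',z')=\ip{v_i}{y'}-\sigma_W(v+\delta a)-t\|v_i\|^3-z'
\]
is nonpositive on $C_i$. Its gradient has norm at most $2\gamma$. The Hessian of $\|\cdot\|^3$ at a point $w$ has norm $6\|w\|$, so
\[
\|v_i\|^3\le\|v\|^3-3\|v\|\ip v{d_i}+3(\|v\|+1)\|d_i\|^2 .
\]
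Put $\tilde y=y-3t\|v\|v$, which has norm at most $1+3\eta\le2$. Using \eqref{deep}, $\|v\|+1\le\sqrt2\gamma$ and $t\|d_i\|^2\le r_k/24\le r/24$, we get
\[
l_i(x)\ge\Big(\frac1{\sqrt2}-\frac{\sqrt2}8\Big)\gamma r-\ip{d_i}{\tilde y}\ge\frac{\gamma r}2-\ip{d_i}{\tilde y}.
\]
By Bessel's inequality, $\sum_i\ip{d_i}{\tilde y}^2\le4$. So at most $64/r^2\le M/2$ indices of level $k$ have $\ip{d_i}{\tilde y}>r/4$. All the others satisfy $h(x,i)\ge l_i(x)/(2\gamma)\ge r/8$, as claimed. Finally,
\[
c\,\E[(h(x,\xi))_+^2]\ge c\,\frac{p_k}2\,\frac{r^2}{64}=r_{k+1}^{2q-2}r^2\ge r^{2q}.\qedhere
\]
\end{proof}

\subsection{The minimax number of samples}

\begin{theorem}\label{th:lower}
For every $q>1$ there are $\epsilon_q,C_q>0$ with the following property. For all $c\ge4$, $\mu\in[0,1/2]$, $\rho\in(0,1/5]$ and $0<\epsilon\le\epsilon_q$, with $\nu=\max(\mu,\epsilon)$,
\[
\frac c{C_q\,\Psi(\nu,\epsilon)}\le\mathcal N(\epsilon)\le\frac{C_q\,c}{\Psi(\nu,\epsilon)}.
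\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound we use the problems \eqref{hard}, which are admissible by Lemma~\ref{lem:valid}. Write $\err_\theta$ for the error in the problem with parameter $\theta$.

\emph{An accurate point is correlated with $a(\theta)$.} Since $ba\in W$, we have $f(ba)\le-\delta b=-\eta=g(ba)$. So $(ba,-\eta)\in\X$, and $F^*\le-\eta/4+\eta^2/4$. Taking $v=-\delta a$ in the definition of $f$ shows that $z+\delta\ip ay+t\delta^3\ge0$ on $\X$. For an arbitrary $x=(y,z)$ this affine function is therefore at least $-4\dist(x,\X)$. Since $t\delta^3\le\eta^2$, we obtain
\[
\err_\theta(x)\ge\frac\lambda2\|y\|^2-\frac\delta2\ip{a(\theta)}y+\frac\eta4-\eta^2 .
\]
Average this inequality for two parameters $\theta,\theta'$ and minimize over $y$. Using $\delta^2=2\lambda\eta$, we find
\begin{equation}\label{two}
\frac{\err_\theta(x)+\err_{\theta'}(x)}2\ge\frac\eta8\big(1-\ip{a(\theta)}{a(\theta')}\big)-\eta^2\qquad\forall x\in\Y .
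\end{equation}

\emph{One bit always stays hidden.} Consider a method with $N$ samples, and draw $\theta$ uniformly at random. The sampled indices and the internal randomness of the method are independent of $\theta$. Condition on them, and let $S\subseteq I$ be the set of sampled indices other than $*$. Pair each $\theta$ with the parameter $\theta'$ obtained by flipping $\theta_S$. By Lemma~\ref{lem:hidden}(iii), the method sees the same functions under $\theta$ and $\theta'$, so it returns the same point. Put $Q=\sum_{k=0}^Kp_k2^{-k}$, so that $\E[\sum_{i\in S}\pi_i]\le NQ$. From \eqref{two} and Lemma~\ref{lem:hidden}(iii),
\[
\E[\err_\theta(x)]\ge\frac\eta8(1-NQ)-\eta^2 .
\]
If $NQ\le1/2$, the right-hand side is at least $3\eta/64>\epsilon$, and the method fails for some $\theta$. Hence $\mathcal N(\epsilon)>1/(2Q)$.

\emph{Estimate of $Q$.} Since $2^{-K}<2\delta^2$,
\[
Q\le\frac{C_q}c\Big(\delta^2\eta^{2q-2}+(t\delta^2)^{2q-2}\sum_{k=0}^{K-1}2^{k(2q-3)}\Big).
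\]
If $q<3/2$, the sum is at most $C_q$. If $q=3/2$, it equals $K\le\log_2(1/(\nu\epsilon))$. If $q>3/2$, it is at most $C_q\delta^{-2(2q-3)}$, so the second term is at most $C_q\delta^2t^{2q-2}\le C_q\delta^2\eta^{2q-2}$. Finally, $\delta^2=2\lambda\eta$, $t\delta^2=250\rho^3\lambda\eta^2$, $\eta=32\epsilon$ and $\nu\le\lambda\le32\nu$. In all three cases this gives $Q\le C_q\Psi(\nu,\epsilon)/c$.
\end{proof}

Theorem~\ref{th:lower} shows when an interior ball helps. For convex objectives and $q<3/2$, it lowers the complexity below the order $c\,\epsilon^{-2q}$ exactly when $\rho\gg\epsilon^{(3-2q)/(3q-3)}$. For $q>3/2$, even a ball of constant radius gives no improvement.

The theorem also limits what can be derived from the growth condition. Let $\mu>0$ and $q>3/2$, and let $x^*$ be the solution. Since $\err(x)\le3\|x-x^*\|$, a bound $\E\|x-x^*\|^2=\mathcal O(1/N)$ with a constant depending only on $q,c,\mu,\rho$ would give $\mathcal N(\epsilon)=\mathcal O(\epsilon^{-2})$. No method can therefore satisfy such a bound. A rate of this form is stated for all $q\ge1$ in \cite[Section 4.2]{SNK}. There $c$ is tied to the number of constraints as in Example~1, which is not the case in \eqref{hard}. Our conclusion is only that such a rate cannot follow from Assumptions~\ref{as1}--\ref{as3} alone.

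\section{Conclusions}

We have determined the dimension-free minimax number of sampled constraints for Lipschitz convex problems on a bounded domain, under H\"olderian growth of order $q>1$ and an interior ball condition. The bounds match up to a factor depending only on $q$, and the complexity changes regime at $q=3/2$. The optimal number is reached with logarithmically many stored mini-batches and the usual number of stochastic subgradients of the objective.

Two questions remain open. Our hard problems have dimension doubly exponential in a power of $1/(\rho\epsilon)$, and we do not know whether the lower bound holds in polynomial dimension. We also do not know how many evaluations of the stored constraints a method needs in order to reach the optimal number of samples.

\end{document}
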